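# Unbiasedness and the Optimal Error of Normalizing Constant Estimates for Sequential Monte Carlo in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beskos, Crisan, Jasra and Whiteley showed that a Sequential Monte Carlo (SMC) sampler with $N$ particles and $d$ bridging steps estimates the normalizing constant of a $d$-dimensional i.i.d. target with limiting relative $\mathbb L_2$-error $(e^{\sigma^2}-1)/N$. We ask whether the same weights can be put to better use. Among unbiased functions of the terminal weights, the usual average is optimal in every dimension. Once bias is allowed, the optimal error is the exponential series cut off at an explicit order. With only $d^\beta$ bridging steps the weights collapse, yet polynomially many particles suffice. For non-integer $1/\beta$ the exact exponent is $(1-\beta)\lceil 1/\beta\rceil$ given the terminal weights, and $\max\{1-\beta,\ \beta+(1-2\beta)\lceil1/\beta\rceil\}$ given all incremental weights. For $\beta<1/2$, every non-negative unbiased estimate needs $\exp(cd^{1-2\beta})$ particles, even with resampling and exact sampling at each temperature.

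## 1 Introduction

Normalizing constants of high-dimensional distributions are needed for Bayes factors and free energies. SMC samplers [10, 19, 21] estimate them by moving $N$ particles through $p$ bridging densities and averaging the accumulated importance weights. The estimate is non-negative and unbiased, so it can be used within pseudo-marginal algorithms [2].

For i.i.d. targets, the weights stabilize when $p$ is of order $d$ and collapse when $p=d^\beta$ with $\beta<1$ [4]. For $p=d$, the limiting error of the estimate was found in [5]. Under idealized mixing assumptions, resampling lowers the critical order to $\sqrt d$, below which the standard estimate needs exponentially many particles [9, 22]. Recent complexity bounds under mixing conditions are given in [20].

These results concern particular estimates, as does the sample size threshold of [8]. Lower bounds for all estimates are available when the target is constrained only by a divergence from the proposal [6], or when exact samples can be drawn at freely chosen temperatures [14]. In this article we determine the best error obtainable from the weights of the sampler in [5], which makes one imperfect Markov move per temperature.

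### 1.1 Problems Addressed

The first question is whether there is a better unbiased estimate. One would expect so: the log-weights are asymptotically Gaussian, and the sample mean is not the best unbiased estimate of a log-normal mean [12]. We show that there is none. An estimate that is unbiased for all i.i.d. targets turns out to be unbiased for targets with no product structure at all. This also gives an exponential lower bound for all non-negative unbiased estimates when $p=d^\beta$ with $\beta<1/2$.

The second question is what biased estimates can achieve from the terminal weights. Write
$$\frac{e^{\sigma^2}-1}{N}=\frac{\sigma^2}{N}+\frac{\sigma^4}{2!\,N}+\frac{\sigma^6}{3!\,N}+\cdots .$$
The $l$-th term is the cost of learning the $l$-th cumulant of the log-weight. We identify which terms every estimate must pay, and we find the minimax error, with its exact constant when variance dominates bias.

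The third question is how much is gained by keeping all the incremental weights. We find the minimax error up to a logarithmic factor.

Several ingredients are classical. Truncated cumulant expansions are standard in free energy calculations [17, 19], and the two-term estimate is analyzed for exactly Gaussian work in [13]. Controlling a truncation through a zero-free region is the method of [3]. Sums of Bernoulli variables with matching moments are known to be close in law; see e.g. [11]. Theorem 3.1(i) extends Halmos's theorem [15] from arbitrary laws to convolution powers. Its algebraic step concerns the equations satisfied by powers of binary forms [1], and adapts an argument of Brion [7]. What is new, to our knowledge, is the three optimality results and the resulting particle exponents.

Section 2 gives the algorithm and conditions, Section 3 the results, and Section 4 a summary. Proofs are in the Appendix.

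### 1.2 Notation

We write $\mu(f)=\int f\,d\mu$, and $\kappa_l(Y)$ for the $l$-th cumulant of $Y$. Set
$$e_r(v)=\sum_{l=1}^r v^l/l!\,.$$
The Hellinger distance is defined by $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It dominates total variation. Its square is subadditive over products and is at most the $\chi^2$-divergence.

Positive constants $M,c$ may change from line to line and never depend on $d,p,N$. We write $x\ll y$ for $x/y\to0$, and $x\asymp y$ for $c\le x/y\le M$.

## 2 Framework

### 2.1 Algorithm and Set-Up

A *model* consists of a probability $\pi_0$ on a space $E$, a function $g:E\to\mathbb R$, and Markov kernels $k_s$, $s\in[0,1]$, preserving $\pi_s\propto e^{sg}\pi_0$. The bridging distributions are $\Pi_s=\pi_s^{\otimes d}$, and the quantity of interest is
$$c_d=\pi_0(e^g)^d .$$
The initial temperature $\phi_0$ of [5] has been absorbed into $\pi_0$ and the scale of $g$.

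Without resampling, all co-ordinates of all particles are independent copies of the chain $X_0\sim\pi_0$, $X_n\sim k_{n/p}(X_{n-1},\cdot)$. Particle $i$ has energies and terminal log-weight
$$H_n^i=\sum_{j=1}^d g(X^i_{n,j}),\qquad Y^i=\frac1p\sum_{n=0}^{p-1}H_n^i .$$
Its incremental weights are $\exp(H_n^i/p)$. The standard estimate is $\widehat c_d=N^{-1}\sum_i e^{Y^i}$, and $\mathbb E[\widehat c_d]=c_d$.

We only consider estimates computed from the weights. The i.i.d. target stands in for a general one, and access to the individual terms $g(X_{n,j}^i)$ would make the problem one-dimensional. For a class of models $\mathscr C$, let
$$R^{\rm term}(\mathscr C)=\inf_T\,\sup_{\mathscr C}\ \mathbb E\big[(T-\log c_d)^2\big],$$
where $T$ ranges over functions of $Y^{1:N}$. Define $R^{\rm inc}(\mathscr C)$ in the same way, with $T$ a function of all the $H_n^i$. To first order, the error in $\log c_d$ is the relative error in $c_d$.

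### 2.2 Conditions

Fix $b,\lambda>0$ and $\theta\in(0,1)$. Let $\mathscr M$ be the class of models with $0\le g\le b$ that satisfy the two conditions of [5].

**(A1)** There is a probability $\varsigma$ such that $k_s(x,\cdot)\ge\theta\varsigma$ for all $s,x$.

**(A2)** $\sup_x\|k_s(x,\cdot)-k_t(x,\cdot)\|_{tv}\le\lambda|s-t|$ for all $s,t$.

A model is *discrete* if $g/b$ takes finitely many values, all rational.

To state optimality near a given model $\mathsf m\in\mathscr M$, we add a small independent component to each co-ordinate. For a probability $\mu$ on $[0,\eta]$, let $\mu_s\propto e^{sx'}\mu(dx')$. Consider the model on $E\times[0,\eta]$ with initial law $\pi_0\otimes\mu$, function $g(x)+x'$ and kernels $k_s\otimes\mu_s$. Let $\mathscr N_\eta(\mathsf m)$ be the set of these models as $\mu$ varies. It contains $\mathsf m$, through $\mu=\delta_0$. Its members satisfy the conditions above with constants $b+\eta$, $\lambda+\eta$ and $\theta e^{-\eta}$.

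### 2.3 Log-Weight-Asymptotics

Let $v=\operatorname{Var}(Y^1)$. The ratio $pv/d$ does not depend on $d$. As $p\to\infty$ it converges to the integrated asymptotic variance $\sigma^2$ of [4, 5]. Lemma A.1 shows that $\kappa_l(Y^1)=O(d/p^{l-1})$, and that for large $p$
$$\log c_d=\sum_{l\ge1}\frac{\kappa_l(Y^1)}{l!},\qquad \mathbb E\Big[\Big(\frac{\widehat c_d}{c_d}-1\Big)^2\Big]=\frac{e^{v+O(d/p^2)}-1}{N}.$$

For $N\ge r$, let $\widehat\kappa_l$ be Fisher's k-statistic, the symmetric polynomial in the sample that is unbiased for the $l$-th cumulant. We will use
$$T_r(Y)=\sum_{l=1}^r\widehat\kappa_l(Y^{1:N})/l!\,.$$
For example, $T_2$ is the sample mean plus half the sample variance.

## 3 Main Results

### 3.1 Unbiased Estimates

The first result is non-asymptotic. Its proof is in Appendix A.2.

**Theorem 3.1.** *Fix any $d,p,N\ge1$.*

*(i) Suppose that $T(Y^{1:N})$ is unbiased for $c_d$ throughout $\mathscr M$. Then, in every discrete model, the average of $T$ over permutations of the particles equals $\widehat c_d$. Consequently*
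$$\mathbb E[(T/c_d-1)^2]\ \ge\ \mathbb E[(\widehat c_d/c_d-1)^2].$$
*If $T$ is continuous, the same holds in every model.*

*(ii) Suppose that for each $n=0,\dots,p$ we observe the energies of $N$ exact samples from $\Pi_{n/p}$, all independent. Let $T\ge0$ be a possibly randomized function of these energies, unbiased for $c_d$ whenever $0\le g\le b$. Then in every discrete model, for all $\delta\in(0,1]$,*
$$\mathbb P(T\ge\delta c_d)\le\frac5\delta\sqrt{N(p+1)}\ \exp\Big\{-\frac{d}{16p^2}\min_{s\in[0,1]}\operatorname{Var}_{\pi_s}(g)\Big\}.$$

**Remark 3.1.** Part (ii) covers the SMC sampler with $k_s=\pi_s$ under any unbiased, possibly adaptive, resampling rule based on the weights. If $g$ is not $\pi_0$-a.s. constant and $p=d^\beta$ with $\beta<1/2$, then $T/c_d\to0$ in probability whenever $\log N\le cd^{1-2\beta}$.

### 3.2 Terminal Weights

We now allow bias. The next result is proved in Appendix A.3.

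**Theorem 3.2.** *Fix $\mathsf m\in\mathscr M$ with $pv/d\to\sigma^2>0$, and fix $\eta>0$ and $r\ge2$. Let $d,p\to\infty$ with $p\le d$ and*
$$(dp)^{r-2}\ll N\ll(dp)^{r-1}.$$
*Then*
$$R^{\rm term}(\mathscr N_\eta(\mathsf m))\ \asymp\ \frac{e_r(v)}N+\frac{d^2}{p^{2r}},$$
*and $T_r$ attains this rate. Suppose also that $N\ll d^{r-2}p^r$, which is automatic when $p=d$. Then the mean square error of $T_r$ under $\mathsf m$ is $(1+o(1))\,e_r(v)/N$, and*
$$1-o(1)\ \le\ \frac{R^{\rm term}(\mathscr N_\eta(\mathsf m))}{e_r(v)/N}\ \le\ \Big(1+\frac{\eta^2}{\sigma^2}\Big)^r+o(1).$$

**Remark 3.2.** Take $p=d$, as in [5]. For $1\ll N\ll d^2$ the optimal error is $(\sigma^2+\sigma^4/2)/N$. When $\sigma^2=10$ this is $60/N$, against roughly $22025/N$ for $\widehat c_d$. One more term of the series becomes unavoidable each time $N$ passes one of $d^2,d^4,d^6,\dots$.

**Remark 3.3.** When $p\ll d$ the optimal error has plateaus. It stays of order $d^2/p^{2r}$ while $N$ grows from $d^{r-2}p^r$ to $(dp)^{r-1}$. In this range the cumulant of order $r+1$ dominates the error but is too small to detect.

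### 3.3 Incremental Weights

Split $\{0,\dots,p-1\}$ into consecutive blocks $I_1,\dots,I_m$, with $m\ge2$ and lengths between $L$ and $2L$. Here $L$ is a sufficiently large multiple of $\log d$. Put $Y_I^i=p^{-1}\sum_{n\in I}H^i_n$, and define
$$T_r^{\rm inc}=\sum_{q=1}^{m-1}T_r(Y_{I_q\cup I_{q+1}})-\sum_{q=2}^{m-1}T_r(Y_{I_q}).$$
This estimate omits joint cumulants between distant times, which are negligible but costly to estimate. The last two results are proved in Appendix A.4.

**Theorem 3.3.** *Fix $r\ge2$. There are $c,M$ such that the following holds for $d\ge2$, $M\log d\le p\le d$, $N\ge r$ and $d^{r-2}\le Np\le d^{r-1}$. With*
$$\mathcal E=\frac d{Np}+\frac pN\Big(\frac d{p^2}\Big)^r+\frac{d^2}{p^{2r}},$$
*we have*
$$c\,\mathcal E\ \le\ R^{\rm inc}(\mathscr M)\ \le\ M(\log d)^{r-1}\,\mathcal E .$$
*The upper bound is attained by $T_r^{\rm inc}$.*

### 3.4 Number of Particles

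**Corollary 3.1.** *Let $p=d^{\beta+o(1)}$ and $N=d^{\alpha+o(1)}$, where $0<\beta<1$ and $1/\beta$ is not an integer. Put $r=\lceil1/\beta\rceil$ and*
$$\alpha^{\rm term}=(1-\beta)r,\qquad \alpha^{\rm inc}=\max\{1-\beta,\ \beta+(1-2\beta)r\}.$$
*Then $R^{\rm term}(\mathscr M)$ tends to $0$ if $\alpha>\alpha^{\rm term}$ and to $\infty$ if $\alpha<\alpha^{\rm term}$. The same holds for $R^{\rm inc}(\mathscr M)$ with $\alpha^{\rm inc}$.*

The first few cases are as follows.

| Range of $\beta$ | $\alpha^{\rm term}$ | $\alpha^{\rm inc}$ |
|---|---|---|
| $(1/2,1)$ | $2-2\beta$ | $1-\beta$ |
| $(1/3,1/2)$ | $3-3\beta$ | $3-5\beta$ |
| $(1/4,1/3)$ | $4-4\beta$ | $4-7\beta$ |

**Remark 3.4.** For $0<\beta<1/2$, polynomially many non-interacting particles with imperfect kernels thus estimate $c_d$ with relative error tending to zero in probability. By Theorem 3.1(ii), no non-negative unbiased estimate does so, even with perfect kernels.

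## 4 Summary

The error found in [5] is optimal among unbiased estimates based on the terminal weights. Allowing bias truncates its series. When the number of bridging steps is any positive power of $d$, this makes the required number of particles polynomial.

Some questions remain. Theorem 3.3 leaves a logarithmic gap, and its lower bound uses non-reversible kernels. Theorems 3.2 and 3.3 concern the sampler without resampling, and we do not know whether resampling lowers $\alpha^{\rm inc}$ for $\beta<1/2$. Finally, Theorem 3.1 does not cover schemes that use an unbounded random number of samples.

## A Proofs

### A.1 Preliminary Results

In this section $I$ is an interval of times, $a=\theta/(8b)$, and the model satisfies $0\le g\le b$ and (A1).

**Lemma A.1.** *The function $\log\mathbb E[e^{zY_I}]$ is analytic on $|z|\le ap$, and*
$$|\kappa_l(Y_I)|/l!\le d\,|I|\,(ap)^{-l},\qquad l\ge1 .$$

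*Proof.* Let $I=\{n_0,\dots,n_1\}$ and $|z|\le a$, so that $|e^{zg}-1|\le\theta/6$. Set $w_{n_1}=e^{zg}$ and define backwards
$$C_n=1+\theta\varsigma(w_n-1),\qquad w_{n-1}=e^{zg}\,k_{n/p}(w_n)/C_n .$$
We claim that $\|w_n-1\|_\infty\le1/2$. If this holds at $n$, then $|C_n-1|\le\theta/2$, and (A1) gives $|k_{n/p}(w_n)-C_n|\le(1-\theta)/2$. Hence
$$\Big|\frac{k_{n/p}(w_n)}{C_n}-1\Big|\le\frac{1-\theta}{2-\theta}\le\frac12-\frac\theta4 .$$
Multiplication by $e^{zg}$ adds at most $\frac32\cdot\frac\theta6=\frac\theta4$, which proves the claim.

By the Markov property,
$$\mathbb E\Big[e^{z\sum_{n\in I}g(X_n)}\Big]=\mathbb E[w_{n_0}(X_{n_0})]\prod_{n=n_0+1}^{n_1}C_n .$$
These $|I|$ factors are analytic in $z$ and lie within $1/2$ of $1$. The logarithm of the product is therefore analytic, with modulus at most $|I|$. Apply Cauchy's estimates, rescale by $p$, and add over the $d$ co-ordinates. ∎

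**Lemma A.2.** *Fix $r$, and let $N\ge r$ and $ap\ge2$.*

*(i) We have*
$$\big|\mathbb E[T_r(Y_I)]-\log\mathbb E[e^{Y_I}]\big|\le\frac{Md|I|}{p^{r+1}},\qquad \operatorname{Var}T_r(Y_I)\le\frac MN\sum_{l=1}^r\Big(\frac{d|I|}{p^2}\Big)^l .$$

*(ii) As $d,N\to\infty$, $\operatorname{Var}T_r(Y)=(1+o(1))\,e_r(v)/N$, uniformly over models with $v\ge cd/p$.*

*Proof.* (i) The bias is the tail of the cumulant series, which Lemma A.1 bounds. The statistic $\widehat\kappa_l$ is a U-statistic whose kernel is a homogeneous polynomial of degree $l$, and its variance is unchanged by shifting the sample. That variance is thus at most $MN^{-1}\mathbb E|Y_I-\mathbb EY_I|^{2l}$. By Lemma A.1, $|\kappa_i(Y_I)|\le M(d|I|/p^2)^{i/2}$ for $2\le i\le2r$. The central moment is therefore at most $M(d|I|/p^2)^l$.

(ii) With $Z=(Y-\mathbb EY)/\sqrt v$,
$$T_r-\mathbb E[T_r]=\sum_{l=1}^r\frac{v^{l/2}}{l!}\big(\widehat\kappa_l(Z^{1:N})-\kappa_l(Z)\big).$$
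Lemma A.1 gives $\kappa_l(Z)=O((dp)^{1-l/2})$, so every moment of $Z$ converges uniformly to its standard Gaussian value. By Hoeffding's formula for U-statistics, $N\operatorname{Cov}(\widehat\kappa_i,\widehat\kappa_l)$ is the covariance of the influence functions plus $O(1/N)$. That covariance is a fixed polynomial in the moments of $Z$.

At the Gaussian law, the influence function of $\log\mathbb E[e^{tZ}]$ is $e^{tz-t^2/2}-1$. That of $\kappa_l$ is therefore the Hermite polynomial $\mathrm{He}_l$. Thus $N\operatorname{Cov}(\widehat\kappa_i,\widehat\kappa_l)\to l!\,\mathbb I\{i=l\}$, and the result follows. ∎

We will also use Le Cam's two-point bound. If two models give data laws within total variation $1/2$, and their values of $\log c_d$ differ by $\Delta$, then any estimate has mean square error at least $\Delta^2/16$ in one of them.

### A.2 Unbiased Estimates

**Lemma A.3.** *Fix $d,D\ge1$. The following holds for all sufficiently large $m$. Let $\Phi(\nu)$ be a homogeneous polynomial of degree $D$ in the masses of a measure $\nu$ on $\{0,\dots,dm\}$. If $\Phi(\mu^{*d})=0$ for every strictly positive probability $\mu$ on $\{0,\dots,m\}$, then $\Phi\equiv0$.*

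*Proof.* By homogeneity and polynomial continuation, $\Phi(\mu^{*d})=0$ for all complex $\mu$. Identify measures with their generating polynomials. Then $\Phi(\nu)$ is a linear functional of $\prod_{i=1}^D\nu(u_i)$. This product lies in the space $V$ of symmetric polynomials in $u_1,\dots,u_D$ of degree at most $dm$ in each variable. It suffices to show that the products $\prod_if(u_i)^d$, with $\deg f\le m$, span $V$.

Consider the map $h\mapsto h^d$ on complex polynomials of degree at most $D$. It induces a morphism $\mathbb P^D\to\mathbb P^{dD}$, which is injective by unique factorization. Its differential is induced by $\dot h\mapsto dh^{d-1}\dot h$ and is also injective. So the morphism is a closed embedding, and it pulls $\mathcal O(1)$ back to $\mathcal O(d)$.

By Serre's vanishing theorem [16, Theorem III.5.2], the ideal sheaf $\mathcal I$ of the image has $H^1(\mathcal I(m))=0$ for large $m$. Every form of degree $dm$ in the coefficients of $h$ is then a form of degree $m$ in the coefficients of $h^d$. Point evaluations span the linear forms in $h^d$. Hence the products $\prod_{q=1}^mh(t_q)^d$, with $t_q\in\mathbb C$, span all forms of degree $dm$ in $h$.

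Now put $h(t)=\prod_i(u_i-t)$. Each element of $V$ is a polynomial of degree at most $dm$ in the elementary symmetric functions, so it is the value at $h$ of such a form. Finally,
$$\prod_qh(t_q)^d=\prod_if(u_i)^d\qquad\text{for } f(u)=\prod_q(u-t_q).\qquad∎$$

*Proof of Theorem 3.1.* Take $E=\{0,b/m,\dots,b\}$, $g(x)=x$ and $\pi_0=\mu$, with $\mu$ strictly positive. The energy under $\Pi_0$ has law $\nu=\mu^{*d}$ on the grid $G_m=\{0,b/m,\dots,db\}$. The possible energies and log-weights of any given discrete model lie in $G_m$ for arbitrarily large values of $m$.

(i) Use the kernels $k_s(x,\cdot)=(1-\omega)\delta_x+\omega\pi_s$. When $\omega$ and $\mu(\{0\})$ are close to $1$, this model belongs to $\mathscr M$. So the rational function $(\mu,\omega)\mapsto\mathbb E[T-\widehat c_d]$ vanishes on an open set, and hence identically.

At $\omega=0$ the $Y^i$ are i.i.d. with law $\nu$. Thus $\nu^{\otimes N}(T-\widehat c_d)=0$ for every $\nu=\mu^{*d}$. Lemma A.3 with $D=N$ shows that the symmetrization of $T-\widehat c_d$ vanishes on $G_m^N$ for large $m$. If $T$ is continuous, it vanishes on $[0,db]^N$. Jensen's inequality and exchangeability give the comparison of errors.

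(ii) Let $\overline T$ be the average of $T$ over its randomization, and let $Z_s(\nu)=\int e^{sh}\nu(dh)$. Unbiasedness states that
$$\int\overline T\ \prod_{n=0}^p\prod_{i=1}^Ne^{nh_n^i/p}\,\nu(dh_n^i)=\frac{Z_1(\nu)}{Z_0(\nu)}\prod_{n=0}^pZ_{n/p}(\nu)^N$$
for $\nu=\mu^{*d}$. Both sides are homogeneous polynomials of degree $N(p+1)$ in $\nu$. By Lemma A.3 they agree for all measures on $G_m$. So $T$ is unbiased for $Z_1(\nu')/Z_0(\nu')$ when the energies are drawn from the tilts $\nu'_s\propto e^{sh}\nu'$ of *any* non-zero positive measure $\nu'$ on $G_m$.

Now let $\nu$ be the energy law of a given discrete model. Put $\psi(s)=\log\pi_0(e^{sg})$, so that $\psi''(s)=\operatorname{Var}_{\pi_s}(g)$. Then
$$\varepsilon:=\int\sqrt{d\nu_0\,d\nu_{1/p}}=\exp\Big\{d\Big[\psi\big(\tfrac1{2p}\big)-\tfrac{\psi(0)+\psi(1/p)}2\Big]\Big\}\le\exp\Big\{-\frac{d\min\psi''}{8p^2}\Big\}.$$
The set $A=\{d\nu_{1/p}/d\nu_0>1\}$ is an upper interval, with $\nu_0(A)\le\varepsilon$ and $\nu_{1/p}(A^c)\le\varepsilon$. The tilts increase stochastically, so $\nu_s(A^c)\le\varepsilon$ for all $s\ge1/p$.

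Let $t=\sqrt{N(p+1)\varepsilon}$. We may assume $t\le1/2$, since otherwise the claim is trivial. Take $\nu'=(\mathbb I_{A^c}+t\,\mathbb I_A)\nu$. The laws $\nu_s$ and $\nu_s'$ have the same conditionals on $A$ and on $A^c$. Moreover, $\nu'_0(A)\le\varepsilon$, and $\nu'_s(A^c)\le\varepsilon/t$ for $s\ge1/p$. The two data laws are therefore within total variation $N(p+1)\varepsilon/t=t$. On the other hand,
$$\frac{Z_1(\nu')}{Z_0(\nu')}\le c_d\,\frac{\varepsilon+t}{1-\varepsilon}\le4t\,c_d .$$
Markov's inequality under $\nu'$ gives $\mathbb P(T\ge\delta c_d)\le t+4t/\delta$. ∎

### A.3 Terminal Weights

Let $P_0$ be the law of $Y$ in the member of $\mathscr N_\eta(\mathsf m)$ for which $\mu$ is the uniform law $\mu^0$. Its variance satisfies $v\le v_0\asymp d/p$. Fix $K\ge2$. For $u\in\mathbb R^K$, put
$$\Delta_l=u_l\sqrt{l!\,v_0^l/N},\qquad \varepsilon(u)=\max_{l\le K}|\Delta_l|\,\frac{p^{l-1}}d\ \le\ M|u|\,\frac{(dp)^{K/2-1}}{\sqrt N}.\tag{1}$$

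**Lemma A.4.** *There is $\varepsilon_0>0$ such that, for large $p$ and whenever $\varepsilon(u)\le\varepsilon_0$, some member of $\mathscr N_\eta(\mathsf m)$ has a log-weight law $P_u$ with*
$$\kappa_l(P_u)-\kappa_l(P_0)=\Delta_l\quad(l\le K),\qquad \frac{|\kappa_l(P_u)-\kappa_l(P_0)|}{l!}\le\varepsilon(u)\,dp\,\Big(\frac Mp\Big)^l\quad(l\ge1).\tag{2}$$
*Suppose also that $d,p,N\to\infty$, that $\log N=O(\log d)$, and that $u$ stays bounded. Then under $P_0^{\otimes N}$,*
$$\log\frac{dP_u^{\otimes N}}{dP_0^{\otimes N}}=u\cdot\xi-\frac{|u|^2}2+o_{\mathbb P}(1),\tag{3}$$
*where $\xi$ does not depend on $u$ and converges in law to a standard Gaussian vector.*

*Proof. Construction.* Take $\mu^\vartheta=(1+\sum_{i\le K}\vartheta_ih_i)\mu^0$, for smooth functions $h_i$ with $\mu^0(h_i)=0$ to be chosen. Let $\psi_\vartheta(z)=\log\int e^{zx}\mu^\vartheta(dx)$. The added components are independent over time. They contribute $dp^{1-l}\Psi_{p,l}(\vartheta)$ to $\kappa_l(Y)$, where
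$$\Psi_{p,l}(\vartheta)=\frac1p\sum_{n=0}^{p-1}\psi_\vartheta^{(l)}(n/p).$$
As $p\to\infty$, this converges in $C^1$ near $\vartheta=0$ to $\psi_\vartheta^{(l-1)}(1)-\psi_\vartheta^{(l-1)}(0)$. The derivative of the limit in $\vartheta_i$ at $0$ is $\mu^0(h_iF_l)$, with
$$F_l(x)=\Big[\partial_s^{\,l-1}e^{sx-\psi_0(s)}\Big]_{s=0}^{s=1}.$$
Each $F_l$ has mean zero. It is $e^x$ times a polynomial of degree exactly $l-1$, minus a polynomial. The $F_l$ are therefore linearly independent, and we take $(h_i)$ to be the dual basis in their span.

For large $p$, the Jacobian of $\Psi_p$ is then within $1/2$ of the identity on a fixed ball. By the inverse function theorem, the first part of (2) has a solution with $|\vartheta|\le M\varepsilon(u)$. On a fixed complex neighbourhood of $[0,1]$ we have $|\psi_\vartheta-\psi_0|\le M|\vartheta|$. Cauchy's estimates give the second part of (2).

*Densities.* Let $Z=(Y-\mathbb E_0Y)/\sqrt{v_0}$. Write $f_u$ for its density under $P_u$, and $\Lambda_u(t)=\log\mathbb E_u[e^{tZ}]$. Put $B=\log N$, and note that $p\sqrt{v_0}\asymp\sqrt{dp}\ge N^c$. Lemma A.1, (1) and (2) give, uniformly over complex $|t|\le2B$,
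$$\Lambda_0(t)=\frac{t^2}2+O(N^{-c}),\qquad \Lambda_u(t)-\Lambda_0(t)=\frac1{\sqrt N}\Big(\sum_{l\le K}\frac{u_lt^l}{\sqrt{l!}}+O(N^{-c})\Big).\tag{4}$$
In particular, Chernoff's bound gives $P_u(|Z|>B)\le Me^{-B^2/2}=o(1/N)$.

For $|y|\le B$, we invert along the line $t=y+i\tau$:
$$f_u(y)=\frac1{2\pi}\int e^{-ty}\,\mathbb E_u[e^{tZ}]\,d\tau .$$
The densities of $\mu_s^\vartheta$, for $s\in[-1,2]$ and $\vartheta$ in a small closed ball, form a compact subset of $C^1[0,\eta]$. Their characteristic functions have modulus at most $1-c\omega^2$ near $\omega=0$, at most $M/|\omega|$ for large $|\omega|$, and uniformly less than $1$ in between. All these moduli are thus at most $(1+c\omega^2)^{-1/2}$.

Since $Y$ contains $dp$ independent added components, and $\mathbb E_u[e^{yZ}]\le Me^{y^2/2}$ by (4), we obtain
$$\big|e^{-ty}\,\mathbb E_u[e^{tZ}]\big|\le Me^{-y^2/2}\Big(1+\frac{c\tau^2}{dp}\Big)^{-dp/2}.$$
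The range $|\tau|>B$ therefore contributes at most $Me^{-y^2/2-cB^2}$, and $e^{-cB^2}$ is smaller than any power of $1/N$.

On $|\tau|\le B$ we insert (4) and use the identity
$$\frac1{2\pi}\int t^le^{t^2/2-ty}\,d\tau=\mathrm{He}_l(y)\gamma(y),$$
where $\gamma$ is the standard Gaussian density. With $S_u=\sum_lu_l\mathrm{He}_l/\sqrt{l!}$, this gives, uniformly on $|y|\le B$,
$$f_0=\gamma\,(1+O(N^{-c})),\qquad f_u-f_0=N^{-1/2}\gamma\,(S_u+O(N^{-c})).$$
The moments of $Z$ under $P_0$ converge to Gaussian moments. Together with the tail bound, this yields
$$\int\Big(\sqrt N(\sqrt{f_u}-\sqrt{f_0})-\tfrac12S_u\sqrt{f_0}\Big)^2dy\to0.\tag{5}$$

*Likelihood ratio.* Set
$$\xi_l=\frac1{\sqrt{N\,l!}}\sum_{i=1}^N\big(\mathrm{He}_l(Z^i)-\mathbb E_0\mathrm{He}_l(Z)\big).$$
By Lyapunov's theorem, $\xi$ is asymptotically standard Gaussian. Let $W_i=2(\sqrt{f_u/f_0}\,(Z^i)-1)$, so that $\sum_iW_i$ has mean $-N\mathsf h^2(P_u,P_0)$. By (5), up to $o_{\mathbb P}(1)$ terms,
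$$\sum_iW_i=u\cdot\xi-\tfrac14|u|^2,\qquad\sum_iW_i^2=|u|^2,\qquad\max_i|W_i|=0 .$$
Expanding $2\sum_i\log(1+W_i/2)$ gives (3). ∎

*Proof of Theorem 3.2.* Throughout $\mathscr N_\eta(\mathsf m)$, the variance of $Y$ lies between $v$ and $v+\eta^2d/p$. Also, $N\ll d^{r-2}p^r$ is equivalent to $d^2/p^{2r}\ll e_r(v)/N$. The upper bounds and the statement about $T_r$ now follow from Lemma A.2.

For the first lower bound, take $K=r$. Since $N\gg(dp)^{r-2}$, we have $\varepsilon(u)\to0$ for each fixed $u$. Let $\rho^2=e_r(v_0)/N$. Summing the cumulant series and using (1) and (2),
$$\frac{\log c_d(u)-\log c_d(0)}\rho=w\cdot u+O(1/p),\qquad w_l=\sqrt{\frac{v_0^l}{l!\,e_r(v_0)}} .$$
Here $|w|=1$, and along subsequences we may assume that $w$ converges.

We apply the local asymptotic minimax theorem [23, Theorem 3.11.5]. It states that if (3) holds for each $u$, and the parameter increments divided by $\rho$ converge to $w\cdot u$, then any estimates have maximal mean square error at least $(|w|^2-o(1))\rho^2$. Hence
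$$R^{\rm term}(\mathscr N_\eta(\mathsf m))\ge(1-o(1))\,e_r(v)/N .$$

For the second lower bound, take $K=r+1$. Let $u$ have only its last entry non-zero, chosen so that $\varepsilon(u)=\varepsilon_0$. Then $|u|^2\asymp N/(dp)^{r-1}\to0$. By (3), the total variation distance between $P_u^{\otimes N}$ and $P_0^{\otimes N}$ tends to zero. By (2), the values of $\log c_d$ differ by
$$\frac{\varepsilon_0\,d}{(r+1)!\,p^r}+O\Big(\frac d{p^{r+1}}\Big).$$
The two-point bound gives $R^{\rm term}(\mathscr N_\eta(\mathsf m))\ge cd^2/p^{2r}$. ∎

### A.4 Incremental Weights

**Lemma A.5.** *Fix $r$ and $C$, and let $d\ge2$, $r\le N\le d^C$ and $2L\le p\le d$. If $L/\log d$ is sufficiently large, then throughout $\mathscr M$*
$$\mathbb E\big[(T_r^{\rm inc}-\log c_d)^2\big]\le M\Big\{\frac pN\sum_{l=1}^rL^{l-1}\Big(\frac d{p^2}\Big)^l+\frac{d^2}{p^{2r}}\Big\}.$$

*Proof.* Write $\Lambda_{q:q'}=\log\mathbb E[\exp Y_{I_q\cup\dots\cup I_{q'}}]$. Then
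$$\log c_d=\Lambda_{1:2}+\sum_{q=2}^{m-1}(\Lambda_{1:q+1}-\Lambda_{1:q}).$$
We compare each summand with $\Lambda_{q:q+1}-\Lambda_{q:q}$. Let $U_q=p^{-1}\sum_{n\in I_q}g(X_n)$ for one co-ordinate. Both differences equal $d$ times the logarithm of a weighted mean of $e^{U_{q+1}}\in[1,e^b]$. The weights are $e^{U_1+\dots+U_q}$ and $e^{U_q}$ respectively.

Under both weighted laws the chain is Markov, with the same transitions from the start of $I_q$ onwards. Within $I_q$ these are proportional to $k_{n/p}(x,dy)w_n(y)$ for functions $1\le w_n\le e^b$, so they dominate $\theta e^{-b}\varsigma$. The two differences therefore agree to within $de^b(1-\theta e^{-b})^{L-1}$. For $L/\log d$ large, these errors sum to at most $d/p^r$. With Lemma A.2(i), the bias of $T_r^{\rm inc}$ is at most $Md/p^r$.

Next, $T_r^{\rm inc}$ is a signed sum of at most $2p/L$ terms. By Lemma A.2(i), each has variance at most
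$$V=\frac MN\sum_{l\le r}(dL/p^2)^l .$$
By (A1), the uniform mixing coefficient of the system of $Nd$ chains at lag $L$ is at most $\varphi=Nd(1-\theta)^L$, which we may take to be below $p^{-2}$. Ibragimov's inequality [18] bounds the correlation of two variables separated by this lag by $2\sqrt\varphi$. Each term is separated in this way from all but a bounded number of the others. The total variance is thus at most $MVp/L$. ∎

**Lemma A.6.** *For each $l\ge1$ there is $c>0$ such that, for all $d,p,N$,*
$$R^{\rm inc}(\mathscr M)\ge c\min\Big\{\frac pN\Big(\frac d{p^2}\Big)^l,\ \frac{d^2}{p^{2l-2}}\Big\}.$$

*Proof.* We perturb the target, and choose kernels whose lag behind equilibrium hides the perturbation.

*The two models.* A state consists of bits $x\in\{0,1\}^{l-1}$, $y\in\{0,1\}^l$ and $w\in\{0,1\}^2$. Let $g$ be $\eta$ times the number of ones. In the first model $\pi_0$ is uniform and $k_s=\pi_s$. Under $\pi_s$ the bits are i.i.d. with mean $\rho_s=e^{\eta s}/(1+e^{\eta s})$.

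In the second model, $\widetilde\pi_0=(1+\epsilon\chi)\pi_0$, where $\chi(y)=\prod_{i=1}^l(2y_i-1)$. Then
$$\widetilde\pi_s=(1+B_s)\pi_s,\qquad B_s(y)=\frac{\epsilon\,(\chi(y)-\pi_s(\chi))}{1+\epsilon\,\pi_s(\chi)} .$$
From $(x,y,w)$, the kernel $\widetilde k_s$ draws $(x',y',w')$ with density $1+A_s(x)B_s(y')$ relative to $\pi_s$, where
$$A_s(x)=\prod_{i=1}^{l-1}\frac{x_i-\rho_{s-1/p}}{\rho_s-\rho_{s-1/p}} .$$
Since $\pi_s(B_s)=0$, this density integrates to one. Since $\widetilde\pi_s(A_s)=1$, the kernel preserves $\widetilde\pi_s$.

For fixed $\eta$, we have $|A_s|+|\partial_sA_s|\le Mp^{l-1}$ and $|B_s|+|\partial_sB_s|\le M\epsilon$. Choose $\eta$ small, and then require $0<\epsilon\le c/p^{l-1}$. The density is then positive, and both models belong to $\mathscr M$, with $\varsigma=\pi_0$. Their values of $\log c_d$ differ by
$$d\log\big(1+\epsilon(2\rho_1-1)^l\big)\asymp d\epsilon .\tag{6}$$

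*Distance between the data laws.* For the path of one co-ordinate, the likelihood ratio between the models is
$$(1+\epsilon\chi(y_0))\prod_{n=1}^{p-1}\big(1+A_{n/p}(x_{n-1})B_{n/p}(y_n)\big),$$
where subscripts on $x,y$ now denote time. The factors involve disjoint sets of bits.

For one particle at time $n$, let $S_n$ count the ones among the $x$-bits and first $w$-bits of all $d$ co-ordinates. Let $S_n'$ count the remaining ones. As $H_n=\eta(S_n+S_n')$, it suffices to compare the laws of these counts. In both models, $S_0'$, the pairs $(S_{n-1},S_n')$ and $S_{p-1}$ are independent. The law of $S_{p-1}$ is the same in both.

Fix a pair, and switch the co-ordinates from the first model to the second one at a time. At each switch, remove from the counts the $x$- and $y$-bits of the other co-ordinates. They are independent of the rest and have the same law on both sides, so their removal can only increase the Hellinger distance. We are left with counts $\Sigma$ of $d+l-1$ bits and $\Sigma'$ of $d+l$ bits. Their likelihood ratio is
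$$1+\mathbb E[A_{n/p}\mid\Sigma]\ \mathbb E[B_{n/p}\mid\Sigma'],$$
with expectations taken in the first model.

Among $J$ i.i.d. bits, consider a product of $i$ distinct centred bits. Given the total count, it has the same conditional expectation as the average of all $\binom Ji$ such products. These are orthogonal, so the conditional expectation has second moment at most $1/\binom Ji$.

Now $A_{n/p}(x_{n-1})$ is $O(p^{l-1})$ times a product of $l-1$ centred bits. Also, $B_{n/p}(y_n)$ is a combination of non-empty products of centred bits, with coefficients $O(\epsilon)$. So each switch has
$$\mathsf h^2\le M\,\frac{p^{2l-2}}{d^{\,l-1}}\cdot\frac{\epsilon^2}d .$$
The same bound holds for $S_0'$, because $\chi(y_0)$ is $2^l$ times a product of $l$ centred bits.

We use the triangle inequality over the $d$ switches, and subadditivity over times and particles. The full data laws then satisfy
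$$\mathsf h^2\le MNp\,d^2\,\frac{p^{2l-2}\epsilon^2}{d^{\,l}}=M(d\epsilon)^2\,\frac Np\Big(\frac{p^2}d\Big)^l .$$
Take $(d\epsilon)^2$ to be a small multiple of the minimum in the statement. Then $\epsilon\le c/p^{l-1}$ and $\mathsf h\le1/2$. The two-point bound and (6) complete the proof. ∎

*Proof of Theorem 3.3.* The sequence $(d/p^2)^l$ is monotone in $l$, so Lemma A.5 gives the upper bound. In Lemma A.6, the first term attains the minimum exactly when $Np\ge d^{\,l-2}$. The choices $l=1$, $r$ and $r+1$ therefore give the three terms of $\mathcal E$. ∎

*Proof of Corollary 3.1.* We have $\beta(r-1)<1<\beta r$, so $d/p^{r-1}\to\infty$ and $d/p^r\to0$. The claims for $R^{\rm inc}$ follow from Lemma A.5, and from Lemma A.6 with $l=1$ and $l=r$. Convergence of $R^{\rm term}$ to zero follows from Lemma A.2(i).

For divergence, note that $\mathscr M$ contains a set $\mathscr N_\eta(\mathsf m)$ with $\sigma^2>0$: take $k_s=\pi_s$, a small non-constant $g$ and a small $\eta$. The risk is non-increasing in $N$, so we may take $\alpha$ just below $(1-\beta)r$. Since
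$$(1+\beta)(r-2)<(1-\beta)r<(1+\beta)(r-1),$$
Theorem 3.2 applies and gives $R^{\rm term}(\mathscr M)\ge c\,(d/p)^r/N\to\infty$. ∎
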